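\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\cY{{\mathcal Y}}
\def\cP{{\mathcal P}}
\def\cI{{\mathcal I}}
\def\cZ{{\mathcal Z}}
\def\vr{\varrho}
\def\G{\Gamma}
\def\bG{{\bar\Gamma}}
\def\ve{\varepsilon}
\def\dist{\operatorname{dist}}
\def\Argmin{\operatorname*{Argmin}}
\def\argmin{\operatorname*{argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[$\ell_0$ image restoration under every penalty schedule]
{Convergence of Wavelet Frame Based $\ell_0$ Image Restoration under Every
Nondecreasing Penalty Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Image restoration models that penalize the $\ell_0$ ``norm'' of wavelet frame
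coefficients are commonly solved by alternating a least squares step with hard
thresholding, while a penalty parameter $\vr_q$ is raised. Zhang, Dong and Lu
showed that, for a fixed penalty, an injective imaging operator and no
constraints, the cluster points of this iteration are local minimizers of the
penalty function. We prove that the whole sequence of images converges for every
imaging operator, every polyhedral constraint set and every nondecreasing sequence
of penalty parameters. The length of the trajectory is bounded independently of that
sequence. Neither boundedness of the iterates nor a constraint qualification is
assumed. When $\vr_q\to\infty$, the limit is a local minimizer of the $\ell_0$
model itself provided that $\sum_q1/\vr_q=\infty$, and this condition cannot be
weakened. We also give convergence rates and the exact order of the inner
tolerances that the penalty decomposition method needs.
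\end{abstract}

\maketitle

\section{Introduction}

A nonconvex restoration model has many local minimizers, and the restored image
depends on the path taken by the algorithm. In practice this path is steered by a
penalty parameter, which the user raises according to some empirical rule. It is
therefore important to know for which rules the computed images converge, and for
which rules their limit solves the model, at least locally. This paper answers both
questions for a standard algorithm of $\ell_0$ based image restoration.

\subsection{Image Restoration}

We wish to recover an image $u\in\R^n$ from data
\[
f=Au+\text{noise},
\]
where $A$ is a known matrix. In inpainting and in tomography with few projections,
$A$ has a nontrivial kernel. The pixel values are usually known to be nonnegative
or to lie in an interval, so that $u$ belongs to a polyhedron $\cY$. A convergence
theory for these applications has to allow both a singular $A^\top A$ and a
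constraint $u\in\cY$.

\subsection{Wavelet Frame Based $\ell_0$ Approaches}

Let $W$ be the decomposition operator of a tight wavelet frame \cite{RS}, so that
$W^\top W=I$. Zhang, Dong and Lu \cite{ZDL} proposed to regularize the least
squares problem by the number of nonzero entries of $Wu$. They solved the model by
the penalty decomposition (PD) method of Lu and Zhang \cite{LZ}. This method
introduces a variable $\alpha$, adds the penalty $\frac{\vr}{2}\|Wu-\alpha\|^2$,
applies block coordinate descent (BCD) in $u$ and $\alpha$, and raises $\vr$ from
time to time. With a discrete gradient in place of $W$, the same scheme is known as
half-quadratic splitting \cite{XLXJ}.

The main theorem of \cite{ZDL} concerns a fixed $\vr$. It says that if $\cY=\R^n$
and $A^\top A\succ0$, then the BCD sequence has cluster points and each of them is
a local minimizer of the penalty function. Whether the accumulation points of the
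PD method are local minimizers of the model was left open there.

The case of a fixed penalty has since been studied in detail. The
Kurdyka--{\L}ojasiewicz (KL) inequality gives convergence of bounded descent
sequences \cite{ABS}, and linear rates for piecewise quadratic objectives
\cite{LP}. It was applied to an $\ell_0$ version of the balanced approach in
\cite{Bao}. Damped variants of the BCD method converge to local minimizers of the
penalty function \cite{SXZ,FXY}. Convergence of the undamped iteration for a
general convex fidelity term is described as unsettled in \cite[Section 3]{FXY}.

Less is known when $\vr\to\infty$. Lu and Zhang \cite{LZ} proved that accumulation
points are local minimizers if a level set is compact, the subproblems are solved
with vanishing stationarity error, and Robinson's condition holds. Here that
condition requires the rows of $W$ that annihilate the limit to be linearly
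independent, so it fails as soon as more than $n$ frame coefficients vanish. Kanzow
and Lapucci \cite{KL} obtained stationarity of accumulation points under a much
weaker regularity condition. For a related scheme for the Potts model, Kiefer,
Storath and Weinmann \cite{KSW} proved convergence to local minimizers along
subsequences, and observed convergence of the whole sequence numerically. The
recent paper \cite{ZXQ}, which develops a dual method instead, also notes that the
known results on PD methods mainly concern accumulation points. For plug-and-play
methods, geometric growth of the penalty has been used to make the steps summable
\cite{CWE}, but this argument gives no optimality property of the limit.

\subsection{Motivations and Contributions}

The KL argument needs one fixed function that decreases along the iterates. When
the penalty varies, each increase of $\vr$ raises the penalty function and lowers
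the threshold, so that discarded coefficients can return. Moreover, a BCD step acts
on the fidelity term like a proximal step of size $1/\vr$. Rapid growth of $\vr$
thus forces convergence, but it can stop the iterates before they are optimal.

Our analysis rests on the following observation. While $\vr$ runs through an
interval $[R,2R)$ with $R$ large, the support of $\alpha$ changes only $O(\log R)$
times, however many iterations are spent there. Each change costs a negative power
of $R$ in the length estimate, and the motion between changes is controlled by a
potential that does not depend on $\vr$. For bounded $\vr$ we use a second
potential. Both potentials are sums over all supports of the square roots familiar
from the KL method with exponent $1/2$ \cite{ABS,LP}. The idea that a change of
support consumes a definite amount of energy comes from the analysis of iterative
hard thresholding \cite{BD}. Length bounds that are uniform in the control
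sequence are known for products of projections onto subspaces \cite{GT}.

\subsection*{Contributions}
We obtain the following results.
\begin{itemize}
\item[1)] For every $A$, every polyhedron $\cY$ and every nondecreasing sequence
$\{\vr_q\}$, the images $u^q$ converge, and $\sum_q\|u^{q+1}-u^q\|$ is bounded
independently of $\vr_2,\vr_3,\ldots$ (Theorem~\ref{thm:main}). The main theorem of
\cite{ZDL} follows by taking $\vr_q$ constant.
\item[2)] If $\vr_q\to\infty$ and $\sum_q1/\vr_q=\infty$, the limit is a local
minimizer of the model. A suitable schedule gives the error $O(q^{-1}\log^2q)$
(Theorem~\ref{thm:rate}). If $\sum_q1/\vr_q<\infty$, local optimality fails for an
open set of starting points in every unconstrained tight frame problem with
$A\ne0$ (Proposition~\ref{prop:fast}).
\item[3)] We answer the question left open in \cite{ZDL}. With the inner stopping
test of that paper and a fixed tolerance, the limit need not be a local minimizer.
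With tolerances $\epsilon_k$, penalties growing like $\delta^k$ and an inactive
safeguard, local optimality is guaranteed exactly when
$\liminf_k\delta^k\epsilon_k=0$ (Corollary~\ref{cor:PD} and
Proposition~\ref{prop:tol}).
\end{itemize}

Section~\ref{sec:method} contains the algorithm and its convergence analysis.
Section~\ref{sec:sharp} examines the sharpness of the hypotheses.

\section{Model and Algorithm}\label{sec:method}

Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+=\max(t,0)$. The entries of a
vector $z\in\R^m$ are divided into fixed disjoint blocks $z_i$, and $\|z_i\|_0$ is
$0$ if $z_i=0$ and $1$ otherwise. In \cite{ZDL} each block is a single entry; larger
blocks give isotropic models. For a set $\G$ of block indices, $z_\G$ is the
corresponding subvector and $\bG$ is the complement of $\G$. A polyhedron is an
intersection of finitely many closed half-spaces, possibly the whole space.

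\subsection{Model}

We consider the model of \cite{ZDL},
\begin{equation}\label{model}
\min_{u\in\cY}\ \frac12\|Au-f\|^2+\sum_i\lambda_i\|(Wu)_i\|_0,
\end{equation}
where $\cY\subseteq\R^n$ is nonempty, closed and convex, and the weights
$\lambda_i\ge0$ are not all zero. A positive definite weight in the fidelity term
can be absorbed into $A$ and $f$. About $W\in\R^{m\times n}$ we assume only that
\begin{equation}\label{ker}
\ker A\cap\ker W=\{0\},
\end{equation}
which makes the $u$-step below well defined. If $W^\top W=I$, then \eqref{ker}
holds for every $A$. We write
\[
\cI=\{i:\lambda_i>0\},\qquad \lambda_{\min}=\min_{i\in\cI}\lambda_i,\qquad
\Lambda=\sum_i\lambda_i .
\]

\subsection{Algorithm for Problem \eqref{model}}

The penalty function with parameter $\vr>0$ is
\[
p_\vr(u,\alpha)=\frac12\|Au-f\|^2+\sum_i\lambda_i\|\alpha_i\|_0
+\frac\vr2\|Wu-\alpha\|^2 .
\]
A \emph{schedule} is any sequence $0<\vr_1\le\vr_2\le\cdots$.

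\medskip
\noindent{\bf BCD Method with Schedule $\{\vr_q\}$:}\\[3pt]
Take any $\alpha^0\in\R^m$. For $q=1,2,\ldots$:
\begin{itemize}
\item[1)] compute $u^q=\argmin_{u\in\cY}p_{\vr_q}(u,\alpha^{q-1})$;
\item[2)] choose any $\alpha^q\in\Argmin_{\alpha\in\R^m}p_{\vr_q}(u^q,\alpha)$.
\end{itemize}
\noindent{\bf end}
\medskip

Results that hold for all schedules apply in particular to schedules chosen
adaptively during the run.

\begin{remark}\label{rem:PD}
The PD method of \cite{ZDL} uses the value $\vr^{(k)}=\delta^k\vr_1$, where
$\delta>1$, for $N_k\ge1$ consecutive iterations, $k=0,1,\ldots$. In the
implementation, the $k$th inner loop ends with the iterate $q+1$ once
\begin{equation}\label{test}
\frac{p_{\vr^{(k)}}(u^q,\alpha^q)-p_{\vr^{(k)}}(u^{q+1},\alpha^{q+1})}
{\max\big(p_{\vr^{(k)}}(u^{q+1},\alpha^{q+1}),1\big)}\le\epsilon_k ,
\end{equation}
and $\epsilon_k>0$ is taken to be constant. The method also has a safeguard. If
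$\min_{u\in\cY}p_{\vr^{(k+1)}}(u,\alpha)>\Upsilon$ at the end of loop $k$, then
$\alpha$ is reset to a fixed feasible value. Here $\Upsilon$ is chosen by the user
and is at least $\min_{u\in\cY}p_{\vr_1}(u,\alpha^0)$. We always regard the outer
loop as running indefinitely.
\end{remark}

It is convenient to work with the variables
\[
x=(y,z)=(Au-f,\,Wu),\qquad \cP=\{(Au-f,Wu):u\in\cY\}.
\]
By \eqref{ker}, the map $u\mapsto x$ is affine and injective. Thus $\cP$ is closed
and convex, and it is a polyhedron if $\cY$ is one. For $\G\subseteq\cI$ let
\[
F(x)=\frac12\|y\|^2,\qquad \phi_{\G,\vr}(x)=F(x)+\frac\vr2\|z_\G\|^2 .
\]
Along the iteration we put
\[
\G_q=\{i\in\cI:\alpha_i^q=0\},\qquad E_q=p_{\vr_q}(u^q,\alpha^q),\qquad
d_q=\|z^{q+1}-z^q\|,
\]
and $\Delta_q=\vr_{q+1}-\vr_q$. We now record what each subproblem gives.

\subsubsection{The subproblem in $\alpha$}
Step 2) is hard thresholding. Hence
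\begin{equation}\label{thr}
\begin{cases}
\|z_i^q\|^2\le2\lambda_i/\vr_q\ \text{ and }\ \alpha_i^q=0 &\text{for }i\in\G_q,\\
\|z_i^q\|^2\ge2\lambda_i/\vr_q\ \text{ and }\ \alpha_i^q=z_i^q &\text{for }i\notin\G_q .
\end{cases}
\end{equation}
In particular $\|z^q-\alpha^q\|^2=\|z^q_{\G_q}\|^2\le2\Lambda/\vr_q$. Also
\begin{equation}\label{Emin}
E_q=\min_{\G\subseteq\cI}\Big(\phi_{\G,\vr_q}(x^q)+\sum_{i\notin\G}\lambda_i\Big)
\le F(x^q)+\Lambda ,
\end{equation}
and the minimum is attained at $\G_q$.

\subsubsection{The subproblem in $u$}
When a single step $q\to q+1$ is considered, we abbreviate $\G=\G_q$,
$\vr=\vr_{q+1}$ and $x^+=x^{q+1}$. The optimality condition of step 1) is
\begin{equation}\label{opt}
\ip{y^+}{y^+-y}+\vr\ip{z^+-\alpha^q}{z^+-z}\le0\qquad\text{for all }x\in\cP .
\end{equation}
Separating the blocks in $\G$ from the others gives, for all $x\in\cP$,
\begin{equation}\label{VI}
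\ip{\nabla\phi_{\G,\vr}(x^+)}{x^+-x}
\le\vr\ip{z^q_\bG-z^+_\bG}{z^+_\bG-z_\bG}\le\vr\,d_q\|z^+-z\| .
\end{equation}
By expanding the squares, \eqref{opt} can also be written as
\[
F(x^+)+\frac\vr2\|z^+-\alpha^q\|^2+\frac12\|y^+-y\|^2+\frac\vr2\|z^+-z\|^2
\le F(x)+\frac\vr2\|z-\alpha^q\|^2 .
\]
We use this in two ways. If $x\in\cP$ and $z_\G=0$, then
$\|z-\alpha^q\|\le\|z-z^q\|$, and so
\begin{equation}\label{fejer}
\|z^+-z\|^2+\frac1\vr\|y^+-y\|^2\le\|z^q-z\|^2+\frac2\vr\big(F(x)-F(x^+)\big).
\end{equation}
The choice $x=x^q$ gives
\begin{equation}\label{desc}
\phi_{\G,\vr}(x^+)+\frac\vr2d_q^2\le\phi_{\G,\vr}(x^q).
\end{equation}
From \eqref{desc}, \eqref{Emin} and \eqref{thr} we obtain
\begin{equation}\label{energy}
E_{q+1}+\frac{\vr_{q+1}}2d_q^2\le p_{\vr_{q+1}}(u^q,\alpha^q)
=E_q+\frac{\Delta_q}2\|z^q_{\G_q}\|^2\le E_q+\Lambda\frac{\Delta_q}{\vr_q}.
\end{equation}
Since $p_{\vr_{q+1}}(u^q,\alpha^q)\le(\vr_{q+1}/\vr_q)E_q$, it follows also that
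\begin{equation}\label{crude}
d_q^2\le2E_q/\vr_q ,
\end{equation}
however large the jump $\Delta_q$ may be.

\subsection{Convergence of the BCD method}

We begin by identifying the limit when it exists. Part (a) below follows the
fixed point theorem of \cite{ZDL}. Part (b) combines the known description of local
minimizers of $\ell_0$ models \cite{LZ,Nik} with a summation argument that is
standard for convex penalty schemes (see, e.g., \cite{ACP}).

\begin{theorem}\label{thm:limit}
Suppose that $u^q\to u^*$.
\begin{itemize}
\item[(a)] If $\vr_q\to\vr_\infty<\infty$, then $\{\alpha^q\}$ is bounded, and for
each of its cluster points $\alpha^*$ the pair $(u^*,\alpha^*)$ is a local minimizer
of $p_{\vr_\infty}$ on $\cY\times\R^m$.
\item[(b)] If $\vr_q\to\infty$, then $\alpha^q\to Wu^*$. If in addition
$\sum_q1/\vr_q=\infty$ or $\liminf_q\vr_{q+1}d_q=0$, then $u^*$ is a local minimizer
of \eqref{model}.
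\end{itemize}
\end{theorem}

\begin{proof}
The first assertion of each part follows from \eqref{thr}.

(a) Take a subsequence along which $\alpha^q\to\alpha^*$ and $\G_q=\G$ is constant.
By \eqref{thr}, we have $\alpha^*_\G=0$, $\alpha^*_\bG=z^*_\bG$, and
$\alpha_i^*\ne0$ for $i\in\cI\setminus\G$. Since $d_q\to0$, \eqref{VI} shows that
$x^*$ minimizes $\phi_{\G,\vr_\infty}$ on $\cP$. Let
$(u,\alpha)\in\cY\times\R^m$ be close to $(u^*,\alpha^*)$, so that $\alpha_i\ne0$
for $i\in\cI\setminus\G$. If $\alpha_\G\ne0$, the $\ell_0$ term has increased by at
least $\lambda_{\min}$, which exceeds the change in the continuous terms. If
$\alpha_\G=0$, then
\[
p_{\vr_\infty}(u,\alpha)\ge\phi_{\G,\vr_\infty}(x)+\sum_{i\notin\G}\lambda_i
\ge p_{\vr_\infty}(u^*,\alpha^*).
\]

(b) Let $\G^*=\{i\in\cI:z_i^*=0\}$. By the same jump argument, it is enough to prove
that $F(x^*)\le F(x)$ whenever $x\in\cP$ and $z_{\G^*}=0$. For large $q$,
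\eqref{thr} gives $\G_q\subseteq\G^*$, and hence $z_{\G_q}=0$. Suppose that
$F(x^*)>F(x)$. Summing \eqref{fejer} over large $q$ then yields
$\sum_q1/\vr_q<\infty$. Moreover, convexity and \eqref{VI} give
\[
F(x^{q+1})-F(x)\le\vr_{q+1}d_q\|z^{q+1}-z\|,
\]
so that $\liminf_q\vr_{q+1}d_q>0$. Thus both alternatives in the hypothesis fail,
a contradiction.
\end{proof}

The main task is to show that the limit always exists. \emph{For the rest of
Section~\ref{sec:method}, $\cY$ is a polyhedron.} The letter $C$ denotes positive
constants that may change from line to line and depend only on $A$, $W$, $f$,
$\lambda$, $\cY$, $\alpha^0$ and $\vr_1$.

We use three classical results.
\begin{itemize}
\item Hoffman's bound \cite{Hof}: for a polyhedron $\cP$ and a matrix $B$, there is
a constant $H$ such that $\dist(x,\{x'\in\cP:Bx'=b\})\le H\|Bx-b\|$ for all
$x\in\cP$ and $b\in B\cP$.
\item Yen's theorem \cite{Yen}: for a matrix $B$, the point of least norm in
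$\{y:By\le b\}$ is a Lipschitz function of $b$ on the set of all $b$ for which this
polyhedron is nonempty.
\item The monotonicity theorem \cite[Chapter 3]{vdD}: a semialgebraic function on
an interval is continuous and monotone on each open piece of some finite partition
of the interval.
\end{itemize}
There are finitely many index sets, so the first two results give one constant
$H\ge2$ with the following properties for all $x,\tilde x\in\cP$ and all index sets
$\G$.
\begin{itemize}
\item[(P1)] Some $x'\in\cP$ has $z'_\G=\tilde z_\G$ and
$\|x'-x\|\le H\|z_\G-\tilde z_\G\|$.
\item[(P2)] Some $x'\in\cP$ has $(y',z'_\G)=(\tilde y,\tilde z_\G)$ and
$\|x'-x\|\le H\|(y-\tilde y,\,z_\G-\tilde z_\G)\|$.
\item[(P3)] If each of $x$ and $\tilde x$ minimizes $F$ among the points of $\cP$
that share its subvector $z_\G$, then $\|y-\tilde y\|\le H\|z_\G-\tilde z_\G\|$.
\end{itemize}
Each iterate $x^q$ minimizes $F$ among the points of $\cP$ with $z=z^q$. Hence (P3)
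and \eqref{ker} give
\begin{equation}\label{lip}
\|y^q-y^s\|\le H\|z^q-z^s\|,\qquad \|u^q-u^s\|\le C\|z^q-z^s\|\qquad(q,s\ge1).
\end{equation}
It therefore suffices to bound $\sum_qd_q$.

Let $v_\G(\vr)=\min_\cP\phi_{\G,\vr}$. Linear images of polyhedra are closed, so the
minimum is attained. The minimizers are the points of $\cP$ at which $(y,z_\G)$
equals a uniquely determined pair $\omega_\G(\vr)=(\bar y,\bar r)$, and
\begin{equation}\label{baropt}
\ip{\bar y}{y-\bar y}+\vr\ip{\bar r}{z_\G-\bar r}\ge0\qquad\text{for all }x\in\cP .
\end{equation}
By the Tarski--Seidenberg theorem, $v_\G$ and $\omega_\G$ are semialgebraic. The
function $v_\G$ is also concave, and hence continuous, on $(0,\infty)$. Define
$g_{\G,\vr}(x)=\sqrt{\phi_{\G,\vr}(x)-v_\G(\vr)}$ for $x\in\cP$. By \eqref{baropt},
\begin{equation}\label{growth}
g_{\G,\vr}(x)^2\ge\frac12\|y-\bar y\|^2+\frac\vr2\|z_\G-\bar r\|^2 .
\end{equation}
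We follow this quantity through one iteration by setting
\[
g_q=g_{\G_q,\vr_q}(x^q),\qquad \hat g_q=g_{\G_q,\vr_{q+1}}(x^q),\qquad
\check g_q=g_{\G_q,\vr_{q+1}}(x^{q+1}).
\]
The point of the next lemma is that its constant does not grow with the penalty.

\begin{lemma}\label{lem:gap}
Let $K=5H\sqrt{2/\min(1,\vr_1)}$. For every $q\ge1$,
\begin{gather}
\hat g_q\le g_q+\Delta_q\sqrt{2/\vr_{q+1}}\,\|z^q_{\G_q}\|,\label{gap1}\\
\check g_q\le K\vr_{q+1}d_q,\qquad d_q\le K(\hat g_q-\check g_q).\label{gap2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\bar x$ minimize $\phi_{\G,\vr}$ on $\cP$, and let $r=z_\G^q$. By
\eqref{growth},
\begin{align*}
\hat g_q^2&=\phi_{\G,\vr_q}(x^q)-\phi_{\G,\vr_q}(\bar x)
+\frac{\Delta_q}2\big(\|r\|^2-\|\bar r\|^2\big)\\
&\le g_q^2+\Delta_q\|r\|\,\|r-\bar r\|
\le g_q^2+\Delta_q\|r\|\sqrt{2/\vr}\,\hat g_q .
\end{align*}
For nonnegative numbers, $t^2\le a^2+bt$ implies $t\le a+b$. This proves
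\eqref{gap1}.

Put $K_0=K/5$. By (P2) and \eqref{growth}, we may choose $\bar x$ with
$\|\bar x-x^+\|\le K_0\check g_q$. Convexity and \eqref{VI} then give
$\check g_q^2\le\vr d_qK_0\check g_q$, so $\check g_q\le K_0\vr d_q$. By
\eqref{desc}, $\hat g_q^2\ge\check g_q^2+\vr d_q^2/2$. The last assertion is thus
clear if $d_q=0$. Otherwise
\[
\hat g_q-\check g_q\ge\sqrt{\check g_q^2+\vr d_q^2/2}-\check g_q
\ge\frac{\vr d_q^2/2}{2\check g_q+d_q\sqrt{\vr/2}}
\ge\frac{d_q}{4K_0+\sqrt{2/\vr}}\ge\frac{d_q}K .\qedhere
\]
\end{proof}

We first bound the part of the trajectory on which the penalty is at most a given
number. No control on the changes of support is needed for this.

\begin{lemma}\label{lem:bounded}
For every $R\ge\vr_1$ we have $\sum_{q:\,\vr_{q+1}\le R}d_q\le C_R$, where $C_R$
depends only on $R$ and on the data that determine $C$.
\end{lemma}

\begin{proof}
We consider only indices $q$ with $\vr_{q+1}\le R$. By \eqref{gap2},
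\begin{equation}\label{kappa}
\check g_q\le\kappa\hat g_q,\qquad \kappa=\frac{K^2R}{1+K^2R}<1 .
\end{equation}
For $\G,\G'\subseteq\cI$, let $e_\G(\vr)=v_\G(\vr)+\sum_{i\notin\G}\lambda_i$, and
let $s_{\G,\G'}(\vr)$ be the real number $s$ with
$s|s|=e_\G(\vr)-e_{\G'}(\vr)$. Each $s_{\G,\G'}$ is continuous and semialgebraic,
so it has bounded variation on $[\vr_1,R]$. Because the schedule is monotone, the
numbers
\[
\eta_q=\frac{2\sqrt\Lambda}{\vr_1}\Delta_q
+\sum_{\G,\G'}\big|s_{\G,\G'}(\vr_{q+1})-s_{\G,\G'}(\vr_q)\big|
\]
have a sum that is bounded independently of the schedule. By \eqref{thr},
Lemma~\ref{lem:gap} and \eqref{kappa},
\begin{equation}\label{geta}
\hat g_q\le g_q+\eta_q,\qquad \check g_q\le\kappa g_q+\eta_q,\qquad
d_q\le K(g_q+\eta_q).
\end{equation}

For $a\ge0$ and $s\in\R$ let $\psi(a,s)=\sqrt{(a^2+s|s|)_+}$. This function is
nondecreasing in each variable. We claim that, with $M=2+2/(1-\kappa)$,
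\begin{equation}\label{psi}
\psi(\kappa a+\eta,\,s+\eta)\le\psi(a,s)+M\eta\qquad\text{for all }\eta\ge0 .
\end{equation}
If $s\ge0$, this follows from the triangle inequality in $\R^2$. If $s<0$ and
$(1-\kappa)a\le2\eta$, the left side is at most $a+2\eta\le M\eta$. It remains to
consider $s=-t<0$ and $(1-\kappa)a>2\eta$. Then $\kappa a+\eta\le a-\eta$, so the
square of the left side is at most $h(\eta)_+$, where
\[
h(\tau)=(a-\tau)^2+(\tau-t)|\tau-t|.
\]
If $t\ge a$, then $h(\eta)\le0$. If $t<a$, then
$h'(\tau)=2|\tau-t|-2(a-\tau)\le0$ on $[0,\eta]$, because $a>2\eta$. Hence
$h(\eta)\le h(0)=\psi(a,s)^2$, and \eqref{psi} is proved.

Now consider the potential
\[
\Psi_q=\sum_{\G'\subseteq\cI}\sqrt{\big(E_q-e_{\G'}(\vr_q)\big)_+}.
\]
By \eqref{Emin}, we have $E_q=g_q^2+e_{\G_q}(\vr_q)$ and
$E_{q+1}\le\check g_q^2+e_{\G_q}(\vr_{q+1})$. Thus the term of $\Psi_q$ indexed by
$\G'$ equals $\psi(g_q,s_{\G_q,\G'}(\vr_q))$, and the same term of $\Psi_{q+1}$ is
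at most $\psi(\check g_q,s_{\G_q,\G'}(\vr_{q+1}))$. By \eqref{geta} and \eqref{psi},
no term increases by more than $M\eta_q$. The term with $\G'=\G_q$ passes from $g_q$
to at most $\kappa g_q+\eta_q$. Therefore
\[
\Psi_{q+1}\le\Psi_q-(1-\kappa)g_q+2^{|\cI|}M\eta_q .
\]
Since $\Psi_q\ge0$ and $\Psi_1\le2^{|\cI|}\sqrt{E_1}$, summation bounds $\sum g_q$.
The last inequality in \eqref{geta} completes the proof.
\end{proof}

To treat large penalties we group the iterations dyadically. For $j\ge0$ let
\[
R_j=2^j\vr_1,\qquad Q_j=\{q:R_j\le\vr_q<2R_j\},\qquad \ve_j=\sqrt{(j+1)2^{-j}} .
\]
Each $Q_j$ is an interval of integers, which may be empty or infinite.

\begin{lemma}\label{lem:energy}
For $q\in Q_j$ we have $E_q\le C(j+1)$, $\|y^q\|\le C\sqrt{j+1}$ and
$d_q\le C\ve_j$. Moreover,
\[
\sum_{q:\ q,\,q+1\in Q_j}\vr_{q+1}d_q^2\le C(j+1).
\]
\end{lemma}

\begin{proof}
Let $s$ be the first element of $Q_j$ and let $t\in Q_j$. Summing \eqref{energy}
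gives
\[
E_t+\sum_{q=s}^{t-1}\frac{\vr_{q+1}}2d_q^2\le E_s+\Lambda .
\]
If $t$ is the last element of $Q_j$, then \eqref{lip} and \eqref{crude} give
$\|y^{t+1}\|\le(1+HR_j^{-1/2})\sqrt{2E_t}$. By \eqref{Emin},
\[
E_{t+1}\le(1+HR_j^{-1/2})^2(E_s+\Lambda)+\Lambda .
\]
The product $\prod_{j\ge0}(1+HR_j^{-1/2})^2$ is finite, and at most $j$ nonempty
groups precede $Q_j$. Hence $E_s\le C(j+1)$ for the first element $s$ of each
$Q_j$. The assertions follow from the first display, the inequality
$\|y^q\|^2\le2E_q$ and \eqref{crude}.
\end{proof}

Call $\G\subseteq\cI$ \emph{feasible} if $z_\G=0$ for some $x\in\cP$. If $\G$ is not
feasible, then $\inf_\cP\|z_\G\|>0$, because $\{z_\G:x\in\cP\}$ is closed. By
\eqref{thr}, the set $\G_q$ is therefore feasible as soon as $\vr_q\ge C$. In that
case (P1) provides $x\in\cP$ with $z_\G=0$ and $\|x-x^+\|\le H\|z_\G^+\|$. For this
$x$, \eqref{VI} gives $\vr\|z^+_\G\|^2\le(\vr d_q+\|y^+\|)\|x-x^+\|$, and so
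\begin{equation}\label{resid}
\|z^{q+1}_{\G_q}\|\le H\Big(d_q+\frac{\|y^{q+1}\|}{\vr_{q+1}}\Big).
\end{equation}
The next lemma shows that the support changes rarely, and that the residual
$z^q_{\G_q}$ becomes small soon after each change.

\begin{lemma}\label{lem:runs}
Let $\theta=\sqrt{1-H^{-2}}$. There is $j_0\ge1$, depending only on the data that
determine $C$, such that for $j\ge j_0$ all sets $\G_q$ with $q\in Q_j$ are feasible
and the following hold.
\begin{itemize}
\item[(a)] There are at most $C(j+1)$ indices $q$ with $q,q+1\in Q_j$ and
$\G_{q+1}\ne\G_q$.
\item[(b)] If $s\le t$ belong to $Q_j$ and $\G_s=\G_{s+1}=\cdots=\G_t$, then
\[
\|z^t_{\G_t}\|\le C\big(\theta^{t-s}+\sqrt{j+1}\,2^{-j}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Feasibility was shown above.

(a) Suppose that $q,q+1\in Q_j$ and that some index lies in
$\G_q\setminus\G_{q+1}$. By \eqref{thr}, \eqref{resid} and Lemma~\ref{lem:energy},
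\[
\sqrt{2\lambda_{\min}}\le\sqrt{\vr_{q+1}}\,\|z_{\G_q}^{q+1}\|
\le H\sqrt{\vr_{q+1}}\,d_q+C\ve_j .
\]
If $j_0$ is large enough, this forces $\vr_{q+1}d_q^2\ge\lambda_{\min}/H^2$. By
Lemma~\ref{lem:energy}, there are at most $C(j+1)$ such $q$. On each stretch of $Q_j$
without such a step, the set $\G_q$ can only grow, so it changes at most $|\cI|$
times.

(b) Let $\G$ be the common set. Let $b_q$ be the distance from $z^q$ to the nonempty
polyhedron $\{z:(y,z)\in\cP\text{ for some }y,\ z_\G=0\}$. By (P1),
\[
\|z^q_\G\|\le b_q\le H\|z^q_\G\|.
\]
Fix $q$ with $s\le q<t$. Let $z$ be the point of that polyhedron nearest to $z^q$,
and let $y$ have least norm subject to $(y,z)\in\cP$. Then
\[
\|\alpha^q-z\|^2=b_q^2-\|z^q_\G\|^2\le\theta^2b_q^2 .
\]
By \eqref{opt}, and by (P3) applied to the set of all indices,
\[
\|z^+-z\|^2\le\ip{\alpha^q-z}{z^+-z}+\frac1\vr\ip{y^+}{y-y^+}
\le\Big(\theta b_q+\frac{H\|y^+\|}\vr\Big)\|z^+-z\| .
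\]
Hence $b_{q+1}\le\theta b_q+C\sqrt{j+1}\,2^{-j}$. Since
$b_s\le H\sqrt{2\Lambda/\vr_1}$, iterating this inequality proves (b).
\end{proof}

With these estimates we can bound the length of the entire trajectory.

\begin{theorem}\label{thm:length}
For every schedule and every choice made in step 2),
\[
\sum_{q\ge1}\|u^{q+1}-u^q\|\le C .
\]
\end{theorem}

\begin{proof}
For a feasible $\G$ let $F_\G=\min\{F(x):x\in\cP,\ z_\G=0\}$. Clearly
$v_\G(\vr)\le F_\G$. Applying (P1) to a minimizer of $\phi_{\G,\vr}$ and then the
Cauchy--Schwarz inequality, we find
$F_\G\le\frac12(\|\bar y\|+H\|\bar r\|)^2\le(1+H^2/\vr)v_\G(\vr)$. Thus
\begin{equation}\label{value}
0\le F_\G-v_\G(\vr)\le C/\vr .
\end{equation}
Our second potential is
\[
\Theta_q=\sum_{\G'\text{ feasible}}\sqrt{\big(F(x^q)-F_{\G'}\big)_+}.
\]
We shall use repeatedly that $\sqrt{a_+}-\sqrt{b_+}\le\sqrt{(a-b)_+}$.

Fix $j\ge j_0$, and let $C_1$ be twice the constant in Lemma~\ref{lem:runs}(b). Call
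$q\in Q_j$ \emph{settled} if
\[
\|z^q_{\G_q}\|\le C_1\sqrt{j+1}\,2^{-j}.
\]
Call the step $q\to q+1$ \emph{regular} if $q$ and $q+1$ are settled elements of
$Q_j$ and $\G_q=\G_{q+1}$. By Lemma~\ref{lem:runs}(a), $Q_j$ splits into at most
$C(j+1)$ intervals on which $\G_q$ is constant. By Lemma~\ref{lem:runs}(b), an index
$t$ in such an interval with first element $s$ is settled once
$\theta^{t-s}\le2^{-j}$. So each interval contains at most $C(j+1)$ unsettled
indices. Consequently, at most $C(j+1)^2$ of the steps starting in $Q_j$ are
irregular, and the regular ones form at most $C(j+1)^2$ runs of consecutive steps.

Consider first any step with $q\in Q_j$. By \eqref{lip} and Lemma~\ref{lem:energy},
\[
F(x^{q+1})-F(x^q)\le Hd_q(\|y^q\|+Hd_q)\le C(j+1)2^{-j/2},
\]
and therefore
\begin{equation}\label{irregular}
d_q+K(\Theta_{q+1}-\Theta_q)\le C\sqrt{j+1}\,2^{-j/4}.
\end{equation}

Consider next consecutive regular steps leading from $s$ to $t$ in $Q_j$, with
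common set $\G$. On these steps $\check g_q=g_{q+1}$, and the sum of the $\Delta_q$
is at most $R_j$. All indices involved are settled, so Lemma~\ref{lem:gap} gives
\begin{equation}\label{run1}
\sum_{q=s}^{t-1}d_q\le K(g_s-g_t)+KR_j\sqrt{2/R_j}\;C_1\sqrt{j+1}\,2^{-j}
\le K(g_s-g_t)+C\ve_j .
\end{equation}
For $s\le q\le t$, \eqref{value} shows that
\[
0\le g_q^2-\big(F(x^q)-F_\G\big)=\frac{\vr_q}2\|z^q_\G\|^2+F_\G-v_\G(\vr_q)
\le C\ve_j^2 .
\]
Thus the term of $\Theta_q$ indexed by $\G$ differs from $g_q$ by at most $C\ve_j$.
Summing \eqref{desc} gives
\[
F(x^t)\le\phi_{\G,\vr_t}(x^t)\le F(x^s)+\frac{\vr_s}2\|z^s_\G\|^2
+\sum_{q=s}^{t-1}\frac{\Delta_q}2\|z^q_\G\|^2\le F(x^s)+C\ve_j^2 ,
\]
so each of the other terms increases by at most $C\ve_j$ between $s$ and $t$. Hence
$\Theta_t-\Theta_s\le g_t-g_s+C\ve_j$, and \eqref{run1} yields
\begin{equation}\label{regular}
\sum_{q=s}^{t-1}d_q+K(\Theta_t-\Theta_s)\le C\ve_j .
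\end{equation}
This bound does not depend on the number of steps.

If $\vr_q<R_{j_0}$ for all $q$, the theorem follows from Lemma~\ref{lem:bounded} and
\eqref{lip}. Otherwise let $q_0$ be the first index with $\vr_{q_0}\ge R_{j_0}$.
Lemma~\ref{lem:bounded} bounds $\sum_{q<q_0-1}d_q$, and Lemma~\ref{lem:energy}
bounds $d_{q_0-1}$. Hence $\sum_{q<q_0}d_q\le C$, and $\Theta_{q_0}\le C$ by
\eqref{lip}. Let $N>q_0$. Among the steps from $q_0$ to $N$, we apply
\eqref{irregular} to each irregular step and \eqref{regular} to each run of regular
steps. Since $\Theta_N\ge0$, adding these inequalities gives
\[
\sum_{q=q_0}^{N-1}d_q\le K\Theta_{q_0}+C\sum_{j\ge j_0}(j+1)^{5/2}2^{-j/4}\le C .
\]
Letting $N\to\infty$ and using \eqref{lip} finishes the proof.
\end{proof}

Theorems~\ref{thm:limit} and~\ref{thm:length} together give our main result.

\begin{theorem}\label{thm:main}
Let $\cY$ be a nonempty polyhedron, and let $A$ and $W$ satisfy \eqref{ker}; for
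instance, let $W^\top W=I$ and let $A$ be arbitrary. Given $\alpha^0$ and
$\vr_1>0$, there is a constant $C$ such that, for every schedule starting at $\vr_1$
and every choice made in step 2), the BCD iterates satisfy
$\sum_q\|u^{q+1}-u^q\|\le C$. In particular, $\{(u^q,\alpha^q)\}$ is bounded and
$u^q$ converges to some $u^*\in\cY$. Furthermore:
\begin{itemize}
\item[(a)] if $\vr_q\to\vr_\infty<\infty$, every cluster point of
$\{(u^q,\alpha^q)\}$ is a local minimizer of $p_{\vr_\infty}$ on $\cY\times\R^m$;
\item[(b)] if $\vr_q\to\infty$, then $(u^q,\alpha^q)\to(u^*,Wu^*)$;
\item[(c)] if $\vr_q\to\infty$ and $\sum_q1/\vr_q=\infty$, then $u^*$ is a local
minimizer of \eqref{model}.
\end{itemize}
\end{theorem}

\subsection{Rate of convergence}

We next estimate the error. Part (a) below is the rate that the KL theory
\cite{ABS,LP} leads one to expect, and we include it for completeness. Part (b)
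concerns convergence to a solution of the model itself.

\begin{theorem}\label{thm:rate}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] If $\vr_q$ is eventually constant, then $u^q\to u^*$ R-linearly.
\item[(b)] If $\vr_q\to\infty$ and $\vr_{q+1}/\vr_q\to1$, then $\G_q$ is eventually
constant. Moreover, there are $C'$ and $q_1$, which may depend on the run, such that
\[
\|u^q-u^*\|\le C'\bigg(\exp\Big(-\frac1{2H^2}\sum_{t=s+1}^q\frac1{\vr_t}\Big)
+\frac1{\vr_s}\bigg)\qquad\text{for all }q\ge s\ge q_1 .
\]
In particular, $\|u^q-u^*\|=O(1/\vr_q)$ for $\vr_q=q^\beta$ with $0<\beta<1$, and
for $\vr_q=q/\log^2(q+8)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\vr$ be the final value. We use the notation of the proof of
Lemma~\ref{lem:bounded} with $R=\vr$. For large $q$ we have $\hat g_q=g_q$, and so
\[
E_q-E_{q+1}\ge g_q^2-\check g_q^2\ge(1-\kappa^2)g_q^2 .
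\]
Thus $E_q$ decreases to a limit $E_\infty$ and $g_q\to0$. The numbers
$e_{\G_q}(\vr)=E_q-g_q^2$ lie in a finite set, so they eventually equal $E_\infty$.
From then on, $g_{q+1}^2=E_{q+1}-E_\infty\le\check g_q^2\le\kappa^2g_q^2$. Since
$d_q\le Kg_q$, the claim follows from \eqref{lip}.

(b) The sequence $\{y^q\}$ is bounded. For large $q$, \eqref{resid} therefore gives
$\|z^q_{\G_q}\|\le(H+1)d_q+C/\vr_{q+1}$, and we also have
$(H+1)^2\Delta_q\le\vr_{q+1}/4$. Then \eqref{energy} yields
\[
E_{q+1}+\frac{\vr_{q+1}}4d_q^2\le E_q+C\Big(\frac1{\vr_q}-\frac1{\vr_{q+1}}\Big).
\]
Hence $\vr_{q+1}d_q^2\to0$, and $\vr_{q+1}\|z^{q+1}_{\G_q}\|^2\to0$ by
\eqref{resid}. By \eqref{thr}, $\G_q\subseteq\G_{q+1}$ for large $q$. So $\G_q$
eventually equals a fixed feasible set $\G$.

Write $\omega_\G(\vr)=(\bar y,\bar r)$. We have $\|\bar y\|^2\le2F_\G$, and
\eqref{baropt} with (P1) gives $\vr\|\bar r\|\le H\|\bar y\|$. Let $x^\G$ attain
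$F_\G$. Then $\|\bar y-y^\G\|\le H\|\bar r\|$ by (P3), and therefore
$\|\omega_\G(\vr)-(y^\G,0)\|\le C/\vr$. Each coordinate of $\omega_\G$ is monotone
for large $\vr$. With $\nu_q=H\|\omega_\G(\vr_{q+1})-\omega_\G(\vr_q)\|$, we can thus
choose $q_1$ such that
\[
\G_s=\G,\qquad \vr_s\ge2,\qquad \sum_{q\ge s}\nu_q\le C/\vr_s\qquad
\text{for all }s\ge q_1 .
\]
Let $\cZ_q$ be the set of $z$-components of the minimizers of $\phi_{\G,\vr_q}$ on
$\cP$, and let $D_q=\dist(z^q,\cZ_q)$. By (P2), every point of $\cZ_q$ is within
$\nu_q$ of $\cZ_{q+1}$.

Let $q\ge q_1$, $\vr=\vr_{q+1}$ and $z\in\cZ_{q+1}$. We take the first inequality of
\eqref{VI} at $x=(\bar y,z)$ and subtract \eqref{baropt} at $x^+$. Using
$2\ip ab\le\|a+b\|^2-\|b\|^2$ on the right side, we get
\begin{equation}\label{track}
\|z^+-z\|^2+\|z^+_\G-\bar r\|^2+\frac2\vr\|y^+-\bar y\|^2\le\|z^q-z\|^2 .
\end{equation}
By (P2), the second and third terms add up to at least $2D_{q+1}^2/(H^2\vr)$. Hence
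\[
\Big(1+\frac2{H^2\vr_{q+1}}\Big)^{1/2}D_{q+1}\le D_q+\nu_q .
\]
It follows that $\{D_q\}$ is bounded. Since $\log(1+t)\ge t/2$ on $[0,1]$, it also
follows that
\[
D_q\le D_s\exp\Big(-\frac1{2H^2}\sum_{t=s+1}^q\frac1{\vr_t}\Big)+\frac C{\vr_s}.
\]
Finally, let $\bar z^q\in\cZ_q$ be nearest to $z^q$, and for $t\ge q$ choose
$\bar z^{t+1}\in\cZ_{t+1}$ within $\nu_t$ of $\bar z^t$. By \eqref{track},
$\|z^{t+1}-\bar z^{t+1}\|\le\|z^t-\bar z^t\|+\nu_t$. Therefore
$\|z^t-z^q\|\le2D_q+2\sum_{l\ge q}\nu_l$ for all $t\ge q$. Letting $t\to\infty$ and
using \eqref{lip} proves the estimate. For the two named schedules, take
$s=\lfloor q/2\rfloor$.
\end{proof}

\begin{remark}
The order $1/\vr_q$ cannot be improved. Let $\cY=\R^n$ and $\vr_q\to\infty$, and
suppose that $A^\top(Au^*-f)\ne0$. Step 1) reads
\[
A^\top(Au^{q+1}-f)=\vr_{q+1}W^\top(\alpha^q-z^{q+1}).
\]
For large $q$ we have $z^*_{\G_q}=0$, so $\|\alpha^q-z^*\|\le\|z^q-z^*\|$. Hence
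$\|u^q-u^*\|+\|u^{q+1}-u^*\|\ge c/\vr_{q+1}$ for some $c>0$ and all large $q$. In
this situation no schedule covered by Theorem~\ref{thm:main}(c) has summable errors.
Among these schedules, the rate $O(q^{-1}\log^2q)$ is thus optimal up to logarithmic
factors.
\end{remark}

\subsection{Convergence of the PD method}

We return to the method described in Remark~\ref{rem:PD}. Because the bound in
Theorem~\ref{thm:main} is uniform over schedules, the safeguard is not needed.

\begin{corollary}\label{cor:PD}
Assume the hypotheses of Theorem~\ref{thm:main}. There is a number $\Upsilon_0$,
independent of the inner stopping rule, such that the safeguard never acts when
$\Upsilon\ge\Upsilon_0$. For such $\Upsilon$, or without the safeguard, the whole
sequence of PD iterates converges for any finite loop lengths $N_k$. The limit is a
local minimizer of \eqref{model} in each of the following cases:
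\begin{itemize}
\item[(a)] $\sum_kN_k\delta^{-k}=\infty$;
\item[(b)] the inner loops are ended by \eqref{test}, and
$\liminf_k\delta^k\epsilon_k=0$.
\end{itemize}
\end{corollary}

\begin{proof}
Run the method without the safeguard. By Theorem~\ref{thm:main} and \eqref{Emin},
$E_q\le C$ for all $q$. The quantity compared with $\Upsilon$ is at most
$p_{\delta\vr_q}(u^q,\alpha^q)\le\delta E_q$, so we may take $\Upsilon_0=\delta C$.
Convergence and case (a) now follow from Theorem~\ref{thm:main}. In case (b), each
inner loop is finite because $E_q$ is nonnegative and nonincreasing on it. At the
last step of loop $k$, \eqref{energy} and \eqref{test} give
$(\vr_{q+1}d_q)^2\le C\delta^k\epsilon_k$. Theorem~\ref{thm:limit}(b) applies.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}

In this section we test the three conditions used above: the growth of the penalty,
the decay of the inner tolerances, and the polyhedrality of $\cY$.

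\subsection{Growth of the penalty parameter}

The divergence condition in Theorem~\ref{thm:main}(c) is needed in every nontrivial
unconstrained tight frame problem.

\begin{proposition}\label{prop:fast}
Let $\cY=\R^n$, $W^\top W=I$ and $A\ne0$, with any $f$ and $\lambda$. For each
schedule with $\sum_q1/\vr_q<\infty$, there is a nonempty open set of starting
points $\alpha^0$ for which $u^*$ is not a local minimizer of \eqref{model}.
\end{proposition}

\begin{proof}
Let $\hat u$ minimize $\|Au-f\|$, and put $u^0=W^\top\alpha^0$. As long as step 2)
returns $\alpha^q=Wu^q$, the iterates are
\begin{equation}\label{linear}
u^q=\hat u+M_q(u^0-\hat u),\qquad M_q=\prod_{s=1}^q(I+A^\top A/\vr_s)^{-1}.
\end{equation}
We have $\|M_q\|\le1$. Since $\sum_s1/\vr_s<\infty$, the matrices $M_q$ converge to
an invertible $M_\infty$. Let $W_i$ be the $i$th block of rows of $W$. Choose $w$
outside the countably many proper subspaces $\ker AM_\infty$ and $\ker W_iM_q$,
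where $W_i\ne0$ and $1\le q\le\infty$. The corresponding numbers $\|W_iM_qw\|$ then
have a positive infimum.

Take $\tau$ large, and let $\alpha^0$ satisfy
$\|W^\top\alpha^0-\hat u-\tau w\|<1$. The vectors \eqref{linear} then satisfy
$\|W_iu^q\|^2>2\Lambda/\vr_1$ for all $q$ whenever $W_i\ne0$. By induction,
thresholding changes nothing and \eqref{linear} holds for all $q$. For large $\tau$
we also have $\|Au^*-f\|>\|f\|$. By convexity, each point $(1-t)u^*$ with $0<t<1$
has a smaller fidelity term than $u^*$, and it has the same $\ell_0$ term.
\end{proof}

\subsection{The inner tolerance}

Condition (b) of Corollary~\ref{cor:PD} is also exact. The following example
includes the fixed tolerance and the starting point $\alpha^0=0$ used in \cite{ZDL}.

\begin{proposition}\label{prop:tol}
Let $\vr_1>0$ and $\delta>1$, and let the tolerances $\epsilon_k>0$ satisfy
$\liminf_k\delta^k\epsilon_k>0$. There is an instance with $\cY=\R$ and $A=W=1$ for
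which the PD method, started at $\alpha^0=0$ and using \eqref{test}, converges to a
point that is not a local minimizer of \eqref{model}. This holds for every
admissible $\Upsilon$.
\end{proposition}

\begin{proof}
Choose $f>0$ with $f^2\le\inf_k\vr^{(k)}\epsilon_k$, and then $\lambda>0$ with
$\sqrt{2\lambda/\vr_1}<f/(1+\vr_1)$. By induction,
\[
\alpha^q=u^q=f-f\prod_{s=1}^q(1+1/\vr_s)^{-1}\ge\frac f{1+\vr_1}.
\]
Thus $E_q=\frac12(f-u^q)^2+\lambda$ and $0\le E_q-E_{q+1}\le f^2/\vr_{q+1}$. The test
\eqref{test} is passed whenever it is applied, so $N_k\le2$. The quantity compared
with $\Upsilon$ is at most $E_q\le E_1\le\min_up_{\vr_1}(u,0)$, so no reset occurs.
Hence $\sum_q1/\vr_q<\infty$ and $0<u^*<f$. The only local minimizers of this
instance are $0$ and $f$.
\end{proof}

\subsection{The constraint set}

Finally, Theorem~\ref{thm:main} does not extend to all closed convex sets $\cY$.

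\begin{proposition}\label{prop:curved}
Let $\vr_1>0$ and $\delta>1$. There are an instance with $W=I$ and a compact convex
set $\cY\subset\R^3$, and loop lengths $N_k$, for which the PD iterates without the
safeguard do not converge.
\end{proposition}

\begin{proof}
Let $Au-f=u_2-1$, $\lambda=(0,0,\delta)$ and $\alpha^0=0$. Let $t_k\in(0,1)$ solve
$2\vr^{(k)}t^3=1-t$, so that $t_k$ decreases strictly to $0$. Let $\cY$ be the closed
convex hull of the points $w^k=((-1)^k,t_k,t_k^2)$. It contains $(\pm1,0,0)$, and
hence $0$. For $\phi_k(u)=\frac12(u_2-1)^2+\frac12\vr^{(k)}u_3^2$ we compute
\[
\ip{\nabla\phi_k(w^k)}{w^l-w^k}=\vr^{(k)}t_k^2(t_l-t_k)^2 .
\]
For fixed $k$, this is bounded below by a positive number over all $l\ne k$.
Therefore $w^k$ is the unique minimizer of $\phi_k$ on $\cY$, and
$\phi_k(w^k)<\phi_k(0)=\frac12$.

Suppose that loop $k$ starts from $\alpha=(u_1,u_2,0)$, where $u\in\cY$ and
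$\phi_k(u)\le\delta/2$. This is true for $k=0$ with $u=0$. By \eqref{desc} and
\eqref{thr}, we have $\phi_k(u^q)\le\delta/2<\lambda_3$ and $\G_q=\{3\}$ throughout
the loop. If the loop ran forever, \eqref{desc} would give $d_q\to0$, and then
\eqref{VI} and compactness would give $u^q\to w^k$. We may thus end it at a point
$u$ with $\|u-w^k\|\le\frac12$ and $\phi_k(u)\le\frac12$. Then
$\phi_{k+1}(u)\le\delta/2$, and the construction continues. At the ends of the
loops, the first coordinate is alternately at least $\frac12$ and at most
$-\frac12$.
\end{proof}

\section{Conclusion}

We have shown that the BCD method for the wavelet frame based $\ell_0$ model
converges for every imaging operator, every polyhedral constraint set and every
nondecreasing penalty schedule, with one length bound for all schedules. When the
penalty tends to infinity, divergence of $\sum_q1/\vr_q$ is the exact condition on
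the schedule that guarantees a local minimizer of the model. For the PD method, the
corresponding requirement is that the tolerance on the relative decrease be
$o(1/\vr)$ along a subsequence. As in \cite{ZDL}, the analysis assumes that both
subproblems are solved exactly. Our constants involve Hoffman bounds and the number
of possible supports, so they do not give dimension-free complexity estimates.

\end{document}
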